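\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ii}{\mathcal{I}}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{The Limits of Tuning $\alpha$ Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$ belief propagation algorithm ($\alpha$-BP) has a free parameter on every edge of a graphical model. Mean field, standard BP and tree-reweighted BP correspond to particular choices. We determine how accurate the marginals can be made when the parameters are chosen with full knowledge of the answer. Consider binary models of maximum degree $d$ with couplings at most $\beta/d$ in magnitude, where $\beta<1$. If the parameters are at most $A\ge1$ in magnitude, the worst-case error of the best choice is $\Theta(1/(d\min\{A,d\}))$, and an explicit rule attains it. Thus tuning can reduce the error from order $1/d$ to order $1/d^2$, and no real parameters do better. Neither one shared parameter, nor parameters that satisfy the convergence conditions of Liu, Vu, Li and Rasmussen, can improve the order $1/d$ in the worst case. With strong couplings, we construct models of maximum degree four on which every fixed point, for every choice of nonnegative parameters, has nearly the worst-case error of guessing uniform marginals.
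\end{abstract}

\section{Introduction}

Computing marginal distributions is a basic task in signal detection, computer vision and machine learning. Belief propagation (BP) solves it exactly on trees. On graphs with many short loops BP is biased, even when it converges quickly to a unique fixed point. A common response is to keep the local form of the messages and to reweight the edges.

Fractional BP \cite{wiegerinck} gives each edge such a weight, which can be read as the parameter of a local $\alpha$-divergence \cite{minka}. Its fixed points include those of tree-reweighted BP \cite{trw} and of the variant with negative weights \cite{negative}. Liu, Vu, Li and Rasmussen \cite{liu} study this family under the name $\alpha$-BP. They allow a separate $\alpha$ on each edge and prove sufficient conditions for convergence on binary models. They also report that a well-chosen $\alpha$ clearly outperforms BP on fully connected graphs. Their theorems do not concern accuracy, which leaves open how large this gain can be.

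Several works address the choice of weights. Wiegerinck and Heskes \cite{wiegerinck} tune them heuristically by linear response. The effect of the weights on the approximation is examined in \cite{meshi,weller}, and the parameters of a larger family are learned from examples in \cite{circular}. For the partition function, tuning can be perfect: on attractive models, some interpolation between BP and tree-reweighted BP gives the exact value \cite{behjoo}. One might hope for the same with marginals, since a dense graph has far more edges than nodes. The known obstructions of \cite{heinemann,pitkow} do not exclude this, because they concern minima of the Bethe free energy, whose weights are fixed.

A second line of work corrects the approximation itself. Adaptive TAP equations \cite{opper} compute a reaction term from linear response. Loop corrections are observed in \cite{mooij} to roughly square the error of BP. For heterogeneous systems of $n$ interacting objects, a correction term is proved in \cite{allmeier} to reduce the mean field error from $O(1/n)$ to $O(1/n^2)$. Our upper bound builds on these ideas and shows that a gain of this kind is available within $\alpha$-BP.

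In this work we prove lower bounds that hold simultaneously for all choices of the parameters and for all fixed points, stable or not. We know of no earlier bounds of this kind for marginals. The results are as follows.
\begin{itemize}
\item[a.] On weakly coupled models of degree $d$, the best parameters of magnitude at most $A$ have worst-case error $\Theta(1/(d\min\{A,d\}))$ (Theorem~\ref{thm:main}). In particular, unrestricted real parameters cannot beat order $1/d^2$.
\item[b.] Parameters that satisfy the convergence conditions of \cite{liu} cannot beat order $1/d$ in general. They do reach the optimal order $1/d^2$ when all couplings have magnitude $\beta/d$ with $\beta<1/3$ (Corollary~\ref{cor:cert}). A single shared $\alpha$, as in the experiments of \cite{liu}, stays at order $1/d$ even then (Theorem~\ref{thm:shared}).
\item[c.] With strong couplings, no tuning gives a small error, even on a tree of triangles (Theorem~\ref{thm:strong}).
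\end{itemize}
The obstruction for unrestricted parameters is one inequality. Whatever $\alpha$ is, an unbiased node receives from a biased neighbor a message at least as strong as the mean field message. The true influence of the neighbors can be weaker than that, because their joint distribution can be skewed.

\section{Preliminary}

We first fix the model, and then describe $\alpha$-BP and the measure of its error.

\subsection{Graphical Models}

Let $(\mathcal V,\mathcal E)$ be a finite graph, and let $\Nn(s)$ be the set of neighbors of $s$. We consider
\begin{equation}
p(\bm x)\propto\exp\Big\{\sum_{s\in\mathcal V}\theta_sx_s+\sum_{(s,t)\in\mathcal E}\theta_{st}x_sx_t\Big\},\qquad \bm x\in\{-1,1\}^{\mathcal V}.
\end{equation}
The couplings $\theta_{st}$ are nonzero on edges and zero elsewhere. They form a symmetric matrix $\bm J$ with zero diagonal. The marginals are described by the means $\mu_s=\EE x_s$.

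For any $\bm J$ and any $\bm\mu\in(-1,1)^{\mathcal V}$, some fields $(\theta_s)$ produce the means $\bm\mu$. Indeed, if $Z$ is the normalizing constant, then $\sum_s\theta_s\mu_s-\log Z$ tends to $-\infty$ as the fields grow, and its maximizer has the required means. We may therefore specify a model by $\bm J$ and $\bm\mu$.

For $0<\beta<1$, let $\Ii(d,\beta)$ be the class of models with maximum degree at most $d$, couplings $|\theta_{st}|\le\beta/d$, and arbitrary fields. In statements about this class, $d$ is sufficiently large in terms of $\beta$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\beta$, and may change from line to line.

\subsection{$\alpha$ Belief Propagation}

Given real parameters $\alpha_{st}=\alpha_{ts}$, the message update of \cite{liu} is
\begin{equation}\label{eq:rule}
m^{\mathrm{new}}_{ts}(x_s)\propto m_{ts}(x_s)^{1-\alpha_{st}}\sum_{x_t}e^{\alpha_{st}\theta_{st}x_sx_t+\theta_tx_t}\,m_{st}(x_t)^{1-\alpha_{st}}\prod_{r\in\Nn(t)\setminus s}m_{rt}(x_t).
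\end{equation}
Write $m_{ts}(x_s)\propto\exp\{\theta_{st}\omega_{ts}x_s\}$, and put
\begin{equation}
a_{st}=\alpha_{st}\theta_{st},\qquad h_s=\theta_s+\sum_{t\in\Nn(s)}\theta_{st}\omega_{ts},\qquad b_s=\tanh h_s,\qquad y_{ts}=h_t-a_{st}\omega_{st}.
\end{equation}
Here $b_s$ is the mean of the belief at $s$. The sum in \eqref{eq:rule} is proportional to $\cosh(y_{ts}+a_{st}x_s)$. Define
\begin{equation}\label{eq:Phi}
\Phi_{ts}(\bm\omega)=\frac12\int_{-1}^1\tanh(y_{ts}+\lambda a_{st})\,d\lambda,
\qquad\text{so that}\qquad
a_{st}\Phi_{ts}(\bm\omega)=\frac12\log\frac{\cosh(y_{ts}+a_{st})}{\cosh(y_{ts}-a_{st})}.
\end{equation}
Then \eqref{eq:rule} reads $\omega^{\mathrm{new}}_{ts}=(1-\alpha_{st})\omega_{ts}+\alpha_{st}\Phi_{ts}(\bm\omega)$. For nonzero parameters, the fixed points are the solutions of
\begin{equation}\label{eq:fp}
\bm\omega=\bm\Phi(\bm\omega).
\end{equation}
We take \eqref{eq:fp} as the definition also when some $\alpha_{st}=0$, where it gives the mean field message $\omega_{ts}=b_t$. A fixed point exists by Brouwer's theorem, and every fixed point satisfies $|\omega_{ts}|<1$.

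Theorem 1 of \cite{liu} and its corollary state that \eqref{eq:rule} converges to a unique fixed point if a certain matrix $\bm M$ has $\ell^2$, $\ell^1$ or $\ell^\infty$ operator norm less than one. We call such parameters \emph{certified}. The diagonal entries of $\bm M$ are $|1-\alpha_{st}|$, so certified parameters lie in $(0,2)$. The $\ell^\infty$ condition is
\begin{equation}\label{eq:cert}
\max_{t\to s}\ |1-\alpha_{st}|(1+\tanh|a_{st}|)+(|\Nn(t)|-1)\tanh|a_{st}|<1.
\end{equation}
Standard BP, which has $\bm\alpha\equiv1$, satisfies \eqref{eq:cert} on all of $\Ii(d,\beta)$.

\subsection{Error Measure}

Let $\err(p,\bm\alpha)$ be the minimum of $\|\bm b-\bm\mu\|_\infty$ over all fixed points. Guessing uniform marginals has error at most $1$. For $1\le A\le\infty$, define
\begin{equation}
E_\beta(d,A)=\sup_{p\in\Ii(d,\beta)}\ \inf_{\bm\alpha\in\RR^{\mathcal E},\ \|\bm\alpha\|_\infty\le A}\ \err(p,\bm\alpha).
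\end{equation}
Both the parameters and the fixed point may depend on $p$ in any way. A lower bound on $E_\beta$ therefore covers every method of learning $\bm\alpha$, and every initialization, schedule or damping that leads to a fixed point.

\section{Messages and Marginals}

In this section we collect the properties of fixed points and of true marginals that the later proofs compare.

\subsection{Messages at a Fixed Point}

\begin{lem}\label{lem:msg}
Consider any model, any real parameters and any fixed point. For an edge $(s,t)$ with $a=a_{st}$, the following hold with absolute constants.
\begin{itemize}
\item[(a)] $\omega_{ts}=b_t-a\,b_s(1-b_t^2)+O(a^2)$.
\item[(b)] If $b_t>|b_s|$, then $\omega_{ts}\ge b_t-|b_s|$. When $a\ge0$, the same statement holds with $|b_s|$ replaced by $b_s^+=\max\{b_s,0\}$.
\item[(c)] If $|b_s|+|b_t-\frac12|\le\frac1{10}$, then $\omega_{ts}\ge b_t-|b_s|+c\min\{a^2,1\}$.
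\item[(d)] If $|a|<1$, then $|\omega_{ts}-\omega_{st}|\le|h_s-h_t|/(1-|a|)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The argument of $\tanh$ in \eqref{eq:Phi} is $h_t+a(\lambda-\omega_{st})$, and $|\lambda-\omega_{st}|\le2$. Taylor's theorem gives $\omega_{ts}=b_t-a\omega_{st}(1-b_t^2)+O(a^2)$. The same representation for the reverse message gives $|\omega_{st}-b_s|\le2|a|$.

(b) Consider the pair distribution
\[
q(x_s,x_t)\propto\exp\{ax_sx_t+y_{st}x_s+y_{ts}x_t\}.
\]
By \eqref{eq:Phi} and \eqref{eq:fp}, its marginal at $s$ has field $y_{st}+a\omega_{ts}=h_s$, and likewise at $t$. Its means are thus $b_s$ and $b_t$. Put $y=y_{ts}$ and
\begin{equation}
g(z)=\frac{\tanh(y+z)+\tanh(y-z)}2=\frac{\sinh2y}{\cosh2y+\cosh2z},\qquad
\kappa=\frac{\tanh(y+a)-\tanh(y-a)}2 .
\end{equation}
Since $\EE_q[x_t\mid x_s]=\tanh(y+ax_s)=g(a)+\kappa x_s$, we have
\begin{equation}\label{eq:trap}
b_t=g(a)+\kappa b_s,\qquad\text{while}\qquad \omega_{ts}=\int_0^1g(\lambda a)\,d\lambda .
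\end{equation}
Now $|\kappa|<1$, so $g(a)\ge b_t-|b_s|>0$. This forces $y>0$, and then $g(z)$ decreases in $|z|$. Hence $\omega_{ts}\ge g(a)\ge b_t-|b_s|$. If $a\ge0$, then $\kappa\ge0$ and $\kappa b_s\le b_s^+$, and the same argument applies.

(c) Here $0.4\le g(a)\le0.6$ by \eqref{eq:trap}. From $\cosh2y-1\le\sinh2y\le0.6(\cosh2y+\cosh2a)$ we get $\cosh2y\le4\cosh2a$. Therefore
\[
\omega_{ts}-g(a)\ge\frac{g(a/2)-g(a)}2=\frac{g(a)}2\cdot\frac{\cosh2a-\cosh a}{\cosh2y+\cosh a}\ge\frac1{25}\Big(1-\frac{\cosh a}{\cosh2a}\Big)\ge c\min\{a^2,1\}.
\]

(d) The two messages are the values of one $1$-Lipschitz function at $y_{ts}$ and $y_{st}$. So $|\omega_{ts}-\omega_{st}|\le|h_t-h_s|+|a|\,|\omega_{ts}-\omega_{st}|$.
\end{proof}

\subsection{True Marginals with Weak Couplings}

For $p\in\Ii(d,\beta)$, put $w_t=1-\mu_t^2$, $\bm W=\diag(w_t)$, and
\begin{equation}\label{eq:G}
H_s=\theta_s+(\bm J\bm\mu)_s,\qquad \bm G=(\bm I-\bm J\bm W)^{-1}\bm J=\bm J+\bm J\bm W\bm J+\bm J\bm W\bm J\bm W\bm J+\cdots.
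\end{equation}
The matrix $\bm G$ is symmetric and satisfies $\bm G=\bm J+\bm J\bm W\bm G$. The series gives
\begin{equation}\label{eq:Gbounds}
|G_{st}|\le\frac{\beta}{(1-\beta)d},\qquad\sum_t|G_{st}|\le\frac\beta{1-\beta},\qquad G_{ss}=\sum_t\theta_{st}w_tG_{st}.
\end{equation}
These relations use only that $0\le w_t\le1$.

\begin{lem}\label{lem:true}
For every $p\in\Ii(d,\beta)$ and every node $s$,
\begin{equation}\label{eq:tap}
\mu_s=\tanh(H_s-\mu_sG_{ss})+O(d^{-2}).
\end{equation}
If $\mu_s=0$, then moreover
\begin{equation}\label{eq:skew}
H_s=-\frac23\sum_{t\in\mathcal V}\mu_tw_tG_{st}^3+O(d^{-5/2}).
\end{equation}
\end{lem}

The proof is in the appendix. Equation \eqref{eq:tap} is a quantitative form of the reaction term of \cite{opper}, in the spirit of \cite{allmeier}. Equation \eqref{eq:skew} measures the skewness of the local field at $s$. Its sum includes nodes that are not adjacent to $s$.

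We will use the following consequence twice. Suppose that $s$ and all its neighbors have mean $\frac12$, and that a fixed point has error $\varepsilon=\|\bm b-\bm\mu\|_\infty\le\frac14$. Then $h_s=\atanh\frac12+O(\varepsilon)$, and \eqref{eq:tap} gives $H_s-\frac12G_{ss}=\atanh\frac12+O(d^{-2})$. Subtracting and using \eqref{eq:Gbounds}, we obtain
\begin{equation}\label{eq:balance}
\sum_{t\in\Nn(s)}\theta_{st}\Big(\omega_{ts}-\frac12+\frac38G_{st}\Big)=O(\varepsilon+d^{-2}).
\end{equation}

\section{Accuracy of $\alpha$-BP with Weak Couplings}

In this section we determine $E_\beta(d,A)$ up to a constant factor. We begin with the tuning rule. The map
\[
\bm z\mapsto\big(\tanh(\theta_s+(\bm J\bm z)_s)\big)_{s\in\mathcal V}
\]
is a $\beta$-contraction in $\ell^\infty$. Let $\bm\mu^0$ be its fixed point, which is the mean field estimate. Define $\bm W^0$ and $\bm G^0$ as in \eqref{eq:G}, with $\bm\mu^0$ in place of $\bm\mu$, and set
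\begin{equation}\label{eq:tune}
\alpha_{st}=\text{the point of }[-A,A]\text{ nearest to }G^0_{st}/\theta_{st}.
\end{equation}
This rule needs one run of mean field and one matrix inversion. It is an explicit version of the linear response tuning proposed in \cite{wiegerinck}.

\begin{thm}\label{thm:main}
For every $\beta\in(0,1)$ there are $c,C>0$ such that, for all sufficiently large $d$ and all $1\le A\le\infty$,
\begin{equation}
\frac{c}{d\min\{A,d\}}\le E_\beta(d,A)\le\frac{C}{d\min\{A,d\}}.
\end{equation}
The lower bound holds already for models with positive couplings. The upper bound is attained by \eqref{eq:tune}. For that choice the fixed point is unique, and the iteration $\bm\omega\leftarrow\bm\Phi(\bm\omega)$ converges to it geometrically.
\end{thm}

\begin{proof}
\emph{Step 1: the upper bound.}
With \eqref{eq:tune} we have $|a_{st}|\le|G^0_{st}|=O(1/d)$. The map $\bm\Phi$ has $\ell^\infty$ Lipschitz constant at most $\beta+\max|a_{st}|<1$. This proves uniqueness and convergence. By Lemma~\ref{lem:msg}(a), the fixed point satisfies
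\begin{equation}\label{eq:bexp}
b_s=\tanh\Big(\theta_s+(\bm J\bm b)_s-b_s\sum_{t\in\Nn(s)}\theta_{st}a_{st}(1-b_t^2)\Big)+O(d^{-2}).
\end{equation}
By \eqref{eq:tap} and \eqref{eq:bexp}, both $\bm\mu$ and $\bm b$ solve the mean field equation up to $O(1/d)$. Hence both are within $O(1/d)$ of $\bm\mu^0$. The identity $\bm G^0-\bm G=\bm G^0(\bm W^0-\bm W)\bm G$ and \eqref{eq:Gbounds} then give $G^0_{st}=G_{st}+O(d^{-2})$.

On an edge where $a_{st}\ne G^0_{st}$, we have $|\theta_{st}|\le|G^0_{st}|/A$ and $|a_{st}-G^0_{st}|\le|G^0_{st}|$. Therefore
\[
\sum_{t\in\Nn(s)}|\theta_{st}|\,|a_{st}-G^0_{st}|\le\frac1A\sum_t(G^0_{st})^2=O\Big(\frac1{Ad}\Big).
\]
Together with the formula for $G_{ss}$ in \eqref{eq:Gbounds}, these estimates give
\[
b_s\sum_{t\in\Nn(s)}\theta_{st}a_{st}(1-b_t^2)=\mu_sG_{ss}+O\Big(\frac1{Ad}+\frac1{d^2}\Big).
\]
Subtracting \eqref{eq:tap} from \eqref{eq:bexp} now yields
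\[
\|\bm b-\bm\mu\|_\infty\le\beta\|\bm b-\bm\mu\|_\infty+O\Big(\frac1{Ad}+\frac1{d^2}\Big),
\]
which proves the upper bound.

\emph{Step 2: a lower bound of order $1/d^2$ for all real parameters.}
Let $n=\lfloor d/2\rfloor$, and take disjoint sets $S,T,R$ of sizes $n,n,2n$. Join every node of $S\cup T$ to every node of $R$ with coupling $\beta/d$. Choose the fields so that
\[
\mu=0\ \text{on }S,\qquad\mu=-\tfrac12\ \text{on }T,\qquad\mu=\nu:=\beta^3/16\ \text{on }R.
\]
Put $\gamma=2n\beta/d\le\beta$ and $w=1-\nu^2$, and fix $s\in S$. By symmetry, $G_{st}$ has a common value $\rho$ for $t\in R$. All terms of the series \eqref{eq:G} are nonnegative, so $\rho\ge\beta/d$. From $\bm G=\bm J+\bm J\bm W\bm G$ we get $G_{st}=\gamma w\rho$ for $t\in T$. Thus \eqref{eq:skew} becomes
\begin{equation}\label{eq:Hpos}
H_s=\frac23\,nw\rho^3\Big(\frac38\gamma^3w^2-\frac{\beta^3}8\Big)+O(d^{-5/2})\ge\frac c{d^2}.
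\end{equation}
The inequality holds for large $d$ because $\gamma\to\beta$ and $w\ge255/256$.

Now take any real $\bm\alpha$ and any fixed point, and write $e_t=|b_t-\mu_t|$. For $r\in R$ we claim that
\[
\omega_{rs}\ge\nu-\frac2\nu(e_s+e_r).
\]
If $e_s+e_r<\nu$, this follows from Lemma~\ref{lem:msg}(b). Otherwise the right side is less than $-1$, and the claim is trivial. Let $\bar e$ be the average of $e_r$ over $R$. Since $H_s=\theta_s+\gamma\nu$, summing over $r$ gives
\[
h_s\ge H_s-\frac2\nu(e_s+\bar e).
\]
Either $e_s\ge\frac12$, or $h_s=\atanh b_s\le2e_s$. In both cases \eqref{eq:Hpos} implies $e_s+\bar e\ge c/d^2$. This holds for every $s\in S$, so even the average error over all nodes is at least $c/d^2$. In particular,
\begin{equation}\label{eq:lb1}
E_\beta(d,A)\ge c/d^2\qquad\text{for all }1\le A\le\infty.
\end{equation}

\emph{Step 3: a lower bound of order $1/(Ad)$ for $A\le d$.}
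Take disjoint sets $L,R$ of size $n=\lfloor d/2\rfloor$. Join every node of $L$ to every node of $R$ with coupling $\beta/d$. Also join every two nodes of $L$ with the weaker coupling
\[
\theta'=\frac{\beta^2}{8Ad}.
\]
Let all means be $\frac12$. This model is in $\Ii(d,\beta)$. Take $\|\bm\alpha\|_\infty\le A$ and a fixed point with error $\varepsilon$. We may assume $\varepsilon\le\frac14$.

Sum \eqref{eq:balance} over $s\in L$ and subtract its sum over $s\in R$. The result is $O(n(\varepsilon+d^{-2}))$. We evaluate it edge by edge.

An edge with $s\in L$ and $t\in R$ contributes $(\beta/d)(\omega_{ts}-\omega_{st})$, since $\bm G$ is symmetric. On this edge $|a_{st}|\le\beta$ and $|h_s-h_t|=O(\varepsilon)$. By Lemma~\ref{lem:msg}(d), all such edges together contribute $O(n\varepsilon)$.

For distinct $s,t\in L$, the paths of length two through $R$ give
\[
G_{st}\ge\frac34\,n\Big(\frac\beta d\Big)^2\ge\frac{\beta^2}{4d},\qquad\text{whereas}\qquad|a_{st}|\le A\theta'=\frac{\beta^2}{8d}.
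\]
By Lemma~\ref{lem:msg}(a), the ordered pair $(s,t)$ contributes
\[
\theta'\Big(\frac38(G_{st}-a_{st})+O(\varepsilon+d^{-2})\Big)\ge\theta'\Big(\frac{3\beta^2}{64d}-O(\varepsilon+d^{-2})\Big).
\]
There are $n(n-1)$ such pairs, and $n\theta'\le1$. Dividing by $n$ gives $\varepsilon+d^{-2}\ge c/(Ad)$. Hence $E_\beta(d,A)+d^{-2}\ge c/(Ad)$. By \eqref{eq:lb1}, the term $d^{-2}$ is at most $CE_\beta(d,A)$, which completes the proof.
\end{proof}

\begin{rem}
The two lower bounds have different causes. In Step 3, the errors made on triangles can be repaired only through their weak edges, and this needs a large $\alpha$. In Step 2, the nodes of $T$ skew the local field at the nodes of $S$. Reproducing the effect would need messages weaker than those of mean field, and no $\alpha$ supplies them. That model has about $d^2$ parameters to fit about $2d$ marginals, and still no fixed point is exact.
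\end{rem}

\section{Restricted Choices of $\alpha$}

The analysis in \cite{liu} covers certified parameters, and the experiments there use one value of $\alpha$ on all edges. In this section we treat these two restrictions. Let $\Ii^=(d,\beta)$ consist of the models in $\Ii(d,\beta)$ with $|\theta_{st}|=\beta/d$ on every edge.

\begin{cor}\label{cor:cert}
On $\Ii(d,\beta)$, the worst-case error of the best certified parameters is $\Theta(1/d)$. On $\Ii^=(d,\beta)$ with $\beta<1/3$, it is $\Theta(1/d^2)$, and it is attained by running the original update \eqref{eq:rule} with the parameters \eqref{eq:tune} for $A=\infty$.
\end{cor}

\begin{proof}
Certified parameters lie in $(0,2)$, so Theorem~\ref{thm:main} with $A=2$ gives the first lower bound. Standard BP is certified and has $a_{st}=O(1/d)$. It therefore satisfies \eqref{eq:bexp}, which gives error $O(1/d)$ as in Step 1.

The model of Step 2 lies in $\Ii^=(d,\beta)$, which gives the second lower bound. On this class, \eqref{eq:tune} with $A=\infty$ and \eqref{eq:Gbounds} give
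\[
|\alpha_{st}-1|=\frac{|(\bm J\bm W^0\bm G^0)_{st}|}{\beta/d}\le\frac\beta{1-\beta}<\frac12,\qquad d\,|a_{st}|\le\frac\beta{1-\beta}.
\]
The left side of \eqref{eq:cert} is then at most $\max(|1-\alpha_{st}|+d|a_{st}|)\le2\beta/(1-\beta)<1$. So these parameters are certified, and their error is $O(1/d^2)$ by Theorem~\ref{thm:main}.
\end{proof}

The next result shows that this improvement needs parameters that vary between edges.

\begin{thm}\label{thm:shared}
For every $\beta\in(0,1)$ and all sufficiently large $d$, there is $p\in\Ii^=(d,\beta)$ such that $\err(p,\bm\alpha)\ge c/d$ whenever all entries of $\bm\alpha$ equal one real number $\alpha$.
\end{thm}

\begin{proof}
The model has three components. The first is a single edge $(s,t)$ with coupling $\beta/d$, $\mu_s=0$ and $\mu_t=\frac12$. The other two are complete graphs on $d+1$ nodes with all means $\frac12$ and all couplings $\sigma\beta/d$, one for each $\sigma\in\{-1,1\}$. Put $a=\alpha\beta/d$. Suppose that a fixed point has error $\varepsilon\le\delta/d$, where $\delta\le1$ will be chosen small in terms of $\beta$.

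On the single edge, \eqref{eq:tap} gives $H_s=O(d^{-2})$, while $h_s=O(\varepsilon)$. Since $h_s-H_s=(\beta/d)(\omega_{ts}-\frac12)$, we have $\omega_{ts}=\frac12+O(\delta+1/d)$. Lemma~\ref{lem:msg}(c) then gives
\begin{equation}\label{eq:asmall}
\min\{a^2,1\}=O(\delta+1/d).
\end{equation}
Thus $|a|$ is as small as we wish when $\delta$ is small and $d$ is large.

On the complete graph with sign $\sigma$, the matrix $\bm J$ has eigenvalue $\sigma\beta$ on constant vectors and $-\sigma\beta/d$ on their orthogonal complement. Hence every off-diagonal entry of $\bm G$ there equals $\sigma\beta/(d(1-3\sigma\beta/4))+O(d^{-2})$. Inserting this and Lemma~\ref{lem:msg}(a) into \eqref{eq:balance} gives
\begin{equation}\label{eq:two}
a=\frac{\beta}{d\,(1-3\sigma\beta/4)}+O\Big(\frac\delta d+a^2+\frac1{d^2}\Big)\qquad\text{for both }\sigma=1\text{ and }\sigma=-1.
\end{equation}
By \eqref{eq:asmall} we may assume that the term $O(a^2)$ is at most $|a|/2$ in magnitude. Then \eqref{eq:two} gives $a=O(1/d)$. Subtracting the two cases of \eqref{eq:two} now gives $c/d\le C(\delta/d+d^{-2})$. This is false for small $\delta$ and large $d$.
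\end{proof}

\section{Accuracy of $\alpha$-BP with Strong Couplings}

Lemma~\ref{lem:msg}(b) does not need weak couplings. In this section we apply it repeatedly to obtain a large error. The graph is a complete binary tree with an added edge between every two siblings. It has maximum degree four and treewidth two, so exact inference on it is easy.

\begin{thm}\label{thm:strong}
For every $\varepsilon\in(0,\frac12)$ there is a model $p$ on such a graph with
\[
\err(p,\bm\alpha)\ge1-\varepsilon\quad\text{for all }\bm\alpha\in[0,\infty)^{\mathcal E},\qquad\qquad
\err(p,\bm\alpha)\ge\tfrac12-\varepsilon\quad\text{for all }\bm\alpha\in\RR^{\mathcal E}.
\]
\end{thm}

\begin{proof}
Choose the depth $k$ so that $2^{1-k}\le\varepsilon/2$, and let $\delta=\varepsilon/(2k+2)$. Write $|v|$ for the depth of a node $v$. For an internal node $v$ with children $t,t'$, define
\begin{equation}
Q_v(\bm x)=(x_v-1)(x_t+x_{t'})-2(1-x_t)(1-x_{t'}).
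\end{equation}
Then $Q_v=0$ if $x_t\ne x_{t'}$ or $x_v=x_t=x_{t'}=1$, and $Q_v\le-4$ otherwise. Let $\Omega$ be the set of configurations on which every $Q_v$ vanishes.

Pick a uniformly random path from the root to a leaf. Set $x=-1$ on the path and $x=1$ elsewhere. This configuration lies in $\Omega$, and its means are
\[
\mu^*_v=1-2^{1-|v|}.
\]
There is a vector $\bm f$ for which the distribution proportional to $e^{\bm f\cdot\bm x}$ on $\Omega$ has means within $\delta/2$ of $\bm\mu^*$. To see this, let $\eta>0$ and maximize
\[
\bm f\cdot\bm\mu^*-\log\sum_{\bm x\in\Omega}e^{\bm f\cdot\bm x}-\eta\|\bm f\|_2^2 .
\]
The first two terms have a nonpositive sum, because $\bm\mu^*$ is in the convex hull of $\Omega$. Comparison with $\bm f=\bm 0$ gives $\eta\|\bm f\|_2^2\le\log|\Omega|$ at the maximizer. There the means differ from $\bm\mu^*$ by $2\eta\bm f$, which tends to zero with $\eta$.

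Fix such an $\bm f$, and define the pairwise model
\begin{equation}
p(\bm x)\propto\exp\Big\{\bm f\cdot\bm x+\sum_{v\ \mathrm{internal}}K_{|v|}Q_v(\bm x)\Big\}.
\end{equation}
Put $K_{-1}=0$, and choose $K_0,\dots,K_{k-1}$ in turn so that
\begin{equation}\label{eq:K}
2\delta K_j>\|\bm f\|_\infty+4K_{j-1}+\atanh(1-\delta).
\end{equation}
We also take all of them large enough that $\|\bm\mu-\bm\mu^*\|_\infty\le\delta$.

Consider any fixed point, and an internal node $v$ of depth $j$ with children $t,t'$. The term $Q_v$ involves $x_v$ only through $x_v(x_t+x_{t'})$. The term belonging to the parent of $v$, if there is one, gives $v$ a field $K_{j-1}$ and couplings $K_{j-1}$ and $-2K_{j-1}$. Since all messages satisfy $|\omega|<1$,
\[
h_v\ge K_j(\omega_{tv}+\omega_{t'v})-\|\bm f\|_\infty-4K_{j-1}.
\]
If both children had belief means above $|b_v|+\delta$, Lemma~\ref{lem:msg}(b) and \eqref{eq:K} would give $b_v>1-\delta$. Therefore
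\begin{equation}\label{eq:descend}
b_v\le1-\delta\quad\Longrightarrow\quad\text{some child $t$ of $v$ has }b_t\le|b_v|+\delta .
\end{equation}
The couplings from $v$ to its children are positive. So for nonnegative $\bm\alpha$, \eqref{eq:descend} holds with $b_v^+$ in place of $|b_v|$.

Let $\bm\alpha$ be nonnegative. The true mean at the root is at most $-1+\delta$. If $b>0$ at the root, the error is at least $1-\delta$. Otherwise, repeated use of \eqref{eq:descend} leads to a leaf with $b\le k\delta$. The error at this leaf is at least $1-2^{1-k}-(k+1)\delta\ge1-\varepsilon$.

Finally, let $\bm\alpha$ be real, and suppose that the error is less than $\frac12-\varepsilon$. Then $|b|\le\frac12$ at depth one, and $b>-\frac12$ at every greater depth. Starting at depth one, \eqref{eq:descend} gives a node with $|b|\le\frac12+(j-1)\delta$ at each depth $j\le k$. The error at the resulting leaf is at least $\frac12-2^{1-k}-k\delta\ge\frac12-\varepsilon$, a contradiction.
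\end{proof}

\begin{rem}
The smallest graph with a loop already prevents exact tuning. Take $k=1$, which is a triangle, and the target means $(0,\frac12,\frac12)$, which lie in the convex hull of $\Omega$. For any small $\delta>0$, the same construction and \eqref{eq:descend} give error at least $\frac14-\frac32\delta$ for every real $\bm\alpha$.
\end{rem}

\section{Conclusion}

We have determined the worst-case accuracy of optimally tuned $\alpha$-BP on weakly coupled binary models. Tuning each edge lowers the error from order $1/d$ to order $1/d^2$, and no further. In general this full gain needs parameters of order $d$, far outside the certified range. With strong couplings, a large error can remain under every tuning. These are worst-case statements, and they do not rule out larger gains on particular ensembles. They also do not cover methods that alter the potentials or use larger regions. We do not know whether the constant $\frac12$ in Theorem~\ref{thm:strong} is the best possible.

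\appendix[Proof of Lemma~\ref{lem:true}]

The proof uses discrete integration by parts, in the style of Stein's method \cite{chatterjee}. Call a vector $\bm u$ \emph{flat} if $\|\bm u\|_1\le1$ and $\|\bm u\|_\infty\le1/d$. Put $Y_{\bm u}=\bm u\cdot(\bm x-\bm\mu)$. If $\bm J_t$ is the $t$-th column of $\bm J$, then $\bm J_t/\beta$ is flat. Write
\[
Y_t=Y_{\bm J_t},\qquad\tau_t=\EE[x_t\mid x_r,\ r\ne t]=\tanh(H_t+Y_t).
\]
For a function $F$ of $\bm x$, let $\partial_tF=\frac12(F|_{x_t=1}-F|_{x_t=-1})$. Conditioning on the other variables gives
\begin{equation}\label{eq:ibp}
\EE[(x_t-\tau_t)F]=\EE[(1-\tau_t^2)\,\partial_tF].
\end{equation}
We write $O_*(\zeta)$ for a random variable whose $L^k$ norm is at most $C(\beta,k)\zeta$ for every finite $k$.

\subsection{Size of the Fluctuations}

We first show that $Y_{\bm u}=O_*(d^{-1/2})$ for flat $\bm u$. Let $\bm x'$ be an independent copy of $\bm x$, and put $Z_{\bm u}=\bm u\cdot(\bm x-\bm x')$. Fix an integer $k\ge1$, and let $B$ be the maximum of $\|Z_{\bm u}\|_{L^{2k}}$ over flat $\bm u$. We have
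\[
\EE Z_{\bm u}^{2k}=\sum_tu_t\,\EE\big[(\tau_t-\tau'_t)Z_{\bm u}^{2k-1}\big]+\sum_tu_t\,\EE\big[\big((x_t-\tau_t)-(x'_t-\tau'_t)\big)Z_{\bm u}^{2k-1}\big].
\]
Since $|\tau_t-\tau_t'|\le|Z_{\bm J_t}|$, H\"older's inequality bounds the first sum by $\beta B^{2k}$. For the second sum, use \eqref{eq:ibp} in each copy, together with $\sum_tu_t^2\le1/d$ and
\[
|\partial_tZ_{\bm u}^{2k-1}|\le2k|u_t|\,(|Z_{\bm u}|+2/d)^{2k-2}.
\]
This gives $(1-\beta)B^{2k}\le(4k/d)(B+2/d)^{2k-2}$, so $B\le C(\beta,k)d^{-1/2}$. By Jensen's inequality, the same bound holds for $\|Y_{\bm u}\|_{L^{2k}}$.

It follows that $\mu_t=\EE\tau_t=\tanh H_t+O(1/d)$. Taylor's theorem then gives
\begin{align}
\tau_t-\mu_t&=w_tY_t-\mu_tw_t(Y_t^2-\EE Y_t^2)+O_*(d^{-3/2}),\label{eq:tau}\\
1-\tau_t^2&=w_t-2\mu_tw_tY_t+O_*(d^{-1}).\label{eq:tau2}
\end{align}
For flat $\bm u$, let $\hat{\bm u}=(\bm I-\bm J\bm W)^{-1}\bm u$. The matrix $\bm J\bm W/\beta$ maps flat vectors to flat vectors, so $(1-\beta)\hat{\bm u}$ is flat. For $\bm u=\bm J_s$ we have $\hat u_t=G_{st}$. Since $Y_{\bm u}=\sum_t\hat u_t(x_t-\mu_t-w_tY_t)$, equation \eqref{eq:tau} gives
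\begin{equation}\label{eq:key}
Y_{\bm u}=\sum_t\hat u_t(x_t-\tau_t)-\sum_t\hat u_t\mu_tw_t(Y_t^2-\EE Y_t^2)+O_*(d^{-3/2}).
\end{equation}
The second sum is $O_*(d^{-1})$. Each moment below is found by multiplying \eqref{eq:key} by a product of $Y$'s, taking expectations, and applying \eqref{eq:ibp} to the first sum.

\subsection{Proof of \eqref{eq:tap}}

Let $\bm u,\bm v,\bm z$ be flat. We have $\partial_t(Y_{\bm v}Y_{\bm z})=v_tY_{\bm z}+z_tY_{\bm v}+O(d^{-2})$. Also $\EE[(1-\tau_t^2)Y_{\bm v}]=O(1/d)$ by \eqref{eq:tau2}, and likewise for $\bm z$. Multiplying \eqref{eq:key} by $Y_{\bm v}Y_{\bm z}$ therefore gives
\begin{equation}\label{eq:third}
\EE[Y_{\bm u}Y_{\bm v}Y_{\bm z}]=O(d^{-2}).
\end{equation}
Next multiply \eqref{eq:key} by $Y_{\bm v}$. Using \eqref{eq:third} and $\EE[1-\tau_t^2]=w_t+O(1/d)$, we get $\EE[Y_{\bm u}Y_{\bm v}]=\hat{\bm u}^T\bm W\bm v+O(d^{-2})$. Put $\bm\Gamma=\bm J\bm W\bm G=\bm G-\bm J$. Then
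\begin{equation}\label{eq:second}
\EE[Y_sY_t]=\Gamma_{st}+O(d^{-2}),\qquad\Gamma_{ss}=G_{ss}.
\end{equation}
Expand $\mu_s=\EE\tanh(H_s+Y_s)$ to third order in $Y_s$. The remainder is $O(\EE Y_s^4)=O(d^{-2})$. By \eqref{eq:third}, \eqref{eq:second} and $\tanh H_s=\mu_s+O(1/d)$,
\[
\mu_s=\tanh H_s-\mu_sw_sG_{ss}+O(d^{-2})=\tanh(H_s-\mu_sG_{ss})+O(d^{-2}).
\]

\subsection{Proof of \eqref{eq:skew}}

Take $\bm u=\bm J_t$ in \eqref{eq:key} and multiply by $Y_tY_s^2$. We have
\[
\partial_r(Y_tY_s^2)=\theta_{tr}Y_s^2+2\theta_{sr}Y_tY_s+O_*(d^{-5/2}),\qquad1-\tau_r^2=w_r+O_*(d^{-1/2}).
\]
Hence $\EE[Y_t^2Y_s^2]=\Gamma_{tt}\,\EE Y_s^2+2\Gamma_{st}\,\EE[Y_tY_s]+O(d^{-5/2})$. By \eqref{eq:second},
\begin{equation}\label{eq:fourth}
\operatorname{Cov}(Y_t^2,Y_s^2)=2\Gamma_{st}^2+O(d^{-5/2}).
\end{equation}
Now take $\bm u=\bm J_s$ and multiply by $Y_s^2$. Here $\partial_tY_s^2=2\theta_{st}(Y_s-\theta_{st}x_t)$, so \eqref{eq:tau2} and \eqref{eq:second} give
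\[
\EE[(1-\tau_t^2)\,\partial_tY_s^2]=-2\mu_tw_t(2\theta_{st}\Gamma_{st}+\theta_{st}^2)+O(d^{-5/2}).
\]
Combining this with \eqref{eq:fourth}, we obtain
\begin{equation}\label{eq:cube}
\EE Y_s^3=-2\sum_tG_{st}\mu_tw_t\big(\theta_{st}^2+2\theta_{st}\Gamma_{st}+\Gamma_{st}^2\big)+O(d^{-5/2})=-2\sum_t\mu_tw_tG_{st}^3+O(d^{-5/2}).
\end{equation}
If $\mu_s=0$, then $H_s=O(d^{-2})$ by \eqref{eq:tap}. Since $\tanh z=z-z^3/3+O(|z|^5)$ on $\RR$,
\[
0=\EE\tanh(H_s+Y_s)=H_s-\tfrac13\EE Y_s^3+O(d^{-5/2}).
\]
Together with \eqref{eq:cube}, this proves \eqref{eq:skew}. \hfill$\square$

\end{document}
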